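\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\net}{\mathcal N}
\newcommand{\cnet}{\overline{\mathcal N}}
\newcommand{\cP}{\overline P}
\newcommand{\Reach}{\mathcal R}
\newcommand{\W}{\mathbf W}
\newcommand{\pot}{\mathsf{pot}}
\newcommand{\POT}{\mathsf{POT}}
\newcommand{\thr}{\mathsf{th}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\PT}{$\mathsf{\Pi}^3$}

\title{Product-form Petri nets with several open layers\\ and binary markings}
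\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady-state distribution of a product-form Petri net is explicit up to a normalising constant. Bouyer, Haddad and Jug\'e computed this constant for live ergodic \PT-nets in which only the top layer may be open. Their algorithm is polynomial when edge weights and markings are in unary and the product-form parameters are given. We allow any set of layers to be open, and prove two results for live ergodic nets with unary edge weights. (1)~Exact computation remains polynomial, under the same conventions, for every fixed number of open layers. (2)~For markings in \emph{binary} and arbitrarily many layers, the constant can be approximated deterministically with relative error $\varepsilon$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\gamma)$, where $\gamma$ is an ergodicity margin. The last parameter is polynomially bounded in the setting of Bouyer, Haddad and Jug\'e. We also show that exact computation is \#P-hard for binary markings, that the exact value can have exponential length when the number of open layers grows, and that approximation is NP-hard when the edge weights are in binary too.
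\end{abstract}

\section{Introduction}

\paragraph{Product forms and their normalisation.}
In the queueing networks of Jackson~\cite{Jac} and of Gordon and Newell~\cite{GN}, the steady-state probability of a state is proportional to a product with one factor per queue. To use such a formula, one must sum it over all reachable states. Convolution algorithms~\cite{Buz} do so without listing the states, but they build tables indexed by numbers of customers. They are therefore exponential in the number of digits of the population.

\paragraph{Product-form Petri nets.}
Haddad, Moreaux, Sereno and Silva~\cite{HMSS} gave a structural condition under which a stochastic Petri net has a product form. Methods for normalising product-form nets include the geometric summation of Coleman~\cite{Col} and the algorithm of Balsamo, Marin and Stojic~\cite{BMS}. Haddad, Mairesse and Nguyen~\cite{HMN} introduced \PT-nets, which consist of layers, each taking its resources from the layer below. They normalised live closed \PT-nets in pseudo-polynomial time for a fixed number of layers.

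Bouyer, Haddad and Jug\'e~\cite{BHJ} removed the bound on the number of layers and allowed the top layer to be open, so that the state space may be infinite. To our knowledge theirs is the best published bound for this class. It is polynomial in the \emph{number} of initial tokens. They also suggested that the other layers could be opened at little extra cost.

\paragraph{Sums over integer points.}
The reachable markings of a live \PT-net are essentially the non-negative integer solutions of a system with one equation per layer. For a \emph{fixed} number of constraints, binary right-hand sides are well understood. There are exact counting algorithms when the coefficients are small~\cite{GSMZ,DDHSW}, and deterministic approximation schemes for knapsack constraints~\cite{GKMSVV,Hal}. Here the number of equations is unbounded, subdeterminants can be exponential, and the solutions carry exponential weights. The equations form a path, but this alone is not enough: feasibility of path-like integer programs with variable bounds is NP-hard, even with bounded coefficients~\cite{BLPPR}.

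\paragraph{Our contributions.}
We study \emph{mixed} \PT-nets, in which each layer may be open or closed. The following results concern live ergodic nets.
\begin{itemize}
\item For every fixed number of open layers, wherever they lie, we compute the normalising constant exactly in pseudo-polynomial time (Theorem~\ref{th:exact}). The main theorem of~\cite{BHJ} is the case where only the top layer may be open.
\item Our main result is a deterministic approximation scheme that is polynomial in the \emph{logarithm} of the number of tokens, for any number of layers (Theorem~\ref{th:approx}). Edge weights are in unary, as in~\cite{BHJ}. The running time also depends polynomially on $\log(1/\gamma)$, where $\gamma$ measures the distance to non-ergodicity. In the setting of~\cite{BHJ} this term is polynomially bounded, so the scheme is fully polynomial (Corollary~\ref{co:fptas}).
\item We show what prevents stronger statements (Theorem~\ref{th:lower}). With binary markings, exact computation is \#P-hard. With unboundedly many open layers, the exact value can have exponential length, even for unit weights and the empty initial marking. With binary weights and markings, approximation is NP-hard for two layers.
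\end{itemize}
Section~\ref{se:nets} defines the model and recalls the results we use. Section~\ref{se:qual} describes the reachable markings, and Section~\ref{se:quant} treats the normalising constant. Full proofs are in the appendix.

\section{Product-form Petri nets}\label{se:nets}

\paragraph{Notations.}
For a vector $x$ we write $x(A)=\sum_{p\in A}x(p)$, $\|x\|=\sum_p|x(p)|$ and $\mu^x=\prod_p\mu_p^{x(p)}$. A place is identified with its unit vector. The set of markings reachable from $m_0$ is $\Reach(m_0)$. A marked net is \emph{live} if every transition can eventually be fired from every reachable marking. In a stochastic net, an enabled transition $t$ fires at a constant rational rate $\lambda(t)>0$.

\begin{definition}[Closed \PT-net~\cite{HMN,BHJ}]
A closed \PT-net $\cnet$ has a set $T$ of transitions and a set $\cP$ of places, partitioned into \emph{layers} $P_1,\dots,P_N$ of at least two places each. Every place $p$ has a \emph{bag} $b_p\in\N^{\cP}$ and a \emph{potential} $\pot(p)=\|b_p\|-1$. Let $\POT_i$ be the largest potential in $P_i$. We require that:
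\begin{itemize}
\item for $p\in P_i$, the bag $b_p$ is the sum of $p$ and of a multiset of places of $P_{i-1}$ with potential $\POT_{i-1}$ (so $b_p=p$ if $i=1$);
\item every transition consumes a bag $b_p$ and produces a bag $b_{p'}$, for distinct places $p,p'$ of one layer; we then write $t:p\to p'$;
\item these arrows make every layer strongly connected.
\end{itemize}
\end{definition}

\begin{definition}[Mixed \PT-net]
A mixed \PT-net $\net$ is given by a closed \PT-net $\cnet$, a set $O\subseteq\{1,\dots,N\}$ of \emph{open} layers, and an \emph{external} place $e_i\in P_i$ for each $i\in O$. It is obtained by deleting the external places and their edges. The remaining places are called \emph{real} and form the set $P$. The layers outside $O$ are \emph{closed}.
\end{definition}

The closed and open nets of~\cite{BHJ} are the cases $O=\emptyset$ and $O=\{N\}$. Let $\W$ be the largest edge weight of $\cnet$, and put
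\[
L=\max(10,|\cP|\,\W),\qquad c_p=\POT_i-\pot(p)\quad(p\in P_i).
\]
Then $L$ bounds $N$, $|\cP|$, the potentials and the $c_p$. Every layer has a place with $c_p=0$, and $c$ vanishes on $P_1$.

\begin{example}\label{ex:ladder}
The \emph{ladder} of height $r$ has $2r+2$ layers, each of which is a directed cycle. For $0\le k\le r$, layer $2k+1$ is closed and has places $u_k,x_k,y_k$. Layer $2k+2$ is open and has a single real place $q_k$. The bag of $q_k$ is $q_k+u_k$, and for $k\ge1$ the bag of $u_k$ is $u_k+q_{k-1}$. All other places have potential $0$. Here $\W=1$.
\end{example}

Let $\lambda(p)$ be the total rate of the transitions leaving $p$. The input includes a positive rational solution $\rho$ of the traffic equations $\rho_p\lambda(p)=\sum_{t:p'\to p}\rho_{p'}\lambda(t)$. Such a solution can be found in polynomial time. The \emph{product-form parameters} $\mu_p$ are defined layer by layer, from the bottom, by
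\[
\mu_{e_i}=1\quad(i\in O),\qquad \mu^{b_p}=\kappa_i\rho_p\quad(p\in P_i).
\]
Here $\kappa_i=1$ for a closed layer, and for an open layer $\kappa_i$ is given by the equation for $e_i$.

If a marking $m$ contains the real part of $b_p$, then $\mu^m\lambda(p)=\sum_{t:p'\to p}\mu^{m-b_p+b_{p'}}\lambda(t)$. Summing over $p$ shows that $m\mapsto\mu^m$ is an invariant measure. A firing of $t:p\to p'$ is undone by following a path from $p'$ to $p$, so the Markov chain on $\Reach(m_0)$ is irreducible. Its rates are bounded. Hence it is ergodic exactly when the \emph{normalising constant}
\[
Z=\sum_{m\in\Reach(m_0)}\mu^m
\]
is finite, and its steady-state distribution is then $\mu^m/Z$. We write $w_p=\ln\mu_p$.

If the layers are directed cycles, any positive rational parameters $(\mu_p)_{p\in P}$ can be prescribed: take $\rho_p=\mu^{b_p}$, and give rate $1/\rho_p$ to the transition leaving $p$.

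With $P_{N+1}=\emptyset$, define linear forms and thresholds by
\[
I_i(x)=x(P_i)+\sum_{p\in P_{i+1}}c_p\,x(p),\qquad
\thr_i(m)=\min\{\pot(p)\mid p\in P_i\text{ is external or marked in }m\}.
\]
An empty minimum is $\POT_i$, and in $\cnet$ no place counts as external. For $i<N$, condition $\Live_i$ is the inequality $m(P_i)\ge\thr_{i+1}(m)$. We rely on the following result about closed nets.

\begin{theorem}[{\cite[Section 3]{BHJ}}, after~\cite{HMN}]\label{th:closed}
In a closed \PT-net, every transition preserves the forms $I_i$. If $m_0$ is live, then $\Reach(m_0)$ is the set of markings $m$ that satisfy $I_i(m)=I_i(m_0)$ for all $i\le N$ and $\Live_i$ for all $i<N$. If $\POT_2,\dots,\POT_N$ are positive, then every marking that satisfies all the $\Live_i$ and marks $P_N$ is live.
\end{theorem}

The result that we improve is the following.

\begin{theorem}[\cite{BHJ}]\label{th:bhj}
For a live ergodic net with $O\subseteq\{N\}$, once the $\mu_p$ are given, $Z$ can be computed in time polynomial in $|P|$, $|T|$, $\W$, $\|m_0\|$ and the bit size of the $\mu_p$.
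\end{theorem}

We count the size of the $\mu_p$ explicitly, because the exponents in their definition multiply from one layer to the next. Our approximation scheme only uses their logarithms.

\section{Qualitative analysis}\label{se:qual}

Extend $m_0$ by zero on the external places, and put $C_i=I_i(m_0)$. The only external places that can occur in $I_i$ are $e_i$, with coefficient $1$, and $e_{i+1}$. Solving from the top, we see that every $m\in\R^P$ has a unique extension $\hat m\in\R^{\cP}$ with $I_i(\hat m)=C_i$ for all $i\in O$. The map $m\mapsto\hat m$ is affine with integer coefficients, and
\begin{equation}\label{eq:ext}
|\hat m(e_i)|\le 2L^N(\|m_0\|+\|m\|).
\end{equation}
An external place behaves like a place with a very large stock of tokens, and $\hat m(e_i)$ is the variation of this stock. This reduces reachability to Theorem~\ref{th:closed}. Let $\mathbf e=\sum_{i\in O}e_i$.

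\begin{proposition}\label{pr:reach}
The marked net $(\net,m_0)$ is live if and only if $(\cnet,m_0+\Omega\mathbf e)$ is live for all large $\Omega$. In that case, $m\in\N^P$ is reachable if and only if, for every closed layer $i$, we have $I_i(\hat m)=C_i$ and, when $i<N$, condition $\Live_i$ holds.
\end{proposition}

If \emph{every} layer is open, which is the variant proposed in~\cite{BHJ}, no constraint remains. Then $\Reach(m_0)=\N^P$, and $Z=\prod_{p\in P}(1-\mu_p)^{-1}$ when all these $\mu_p$ are below $1$. The difficulty comes from alternating open and closed layers.

\begin{example}\label{ex:reach}
The empty marking of the ladder is live, and its conditions $\Live_i$ are trivial. The reachable markings are the solutions of
\[
m(u_k)+m(x_k)+m(y_k)=m(q_k)+m(x_{k+1})+m(y_{k+1})\qquad(0\le k\le r),
\]
where the last two terms are omitted for $k=r$. All layers are unbounded, whereas only the top two can be unbounded when $O=\{N\}$.
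\end{example}

The conditions $\Live_i$ are not linear, but a case distinction makes them so. Order each layer by increasing potential, and call its first marked real place, if there is one, its \emph{leader}. Fixing the leader of a layer, or its absence, fixes the threshold of that layer. It amounts to setting some variables to zero and shifting at most one variable by $1$.

\section{Quantitative analysis}\label{se:quant}

From now on $(\net,m_0)$ is a live stochastic mixed \PT-net.

\subsection{Ergodicity analysis}

Let $\mathcal K$ be the cone of the vectors $y\in\R_{\ge0}^P$ that have an extension to $\R^{\cP}$ on which all the $I_i$ vanish. The \emph{ergodicity margin} is
\[
\gamma=\min\bigl(\{1\}\cup\{-w\cdot y\mid y\in\mathcal K,\ \|y\|=1\}\bigr).
\]

\begin{proposition}\label{pr:margin}
The net is ergodic if and only if $\gamma>0$. If $O=\emptyset$, then $\gamma=1$. If $O=\{N\}$, the net is ergodic, and the $\mu_p$ have numerators and denominators of at most $\beta$ bits, then $\gamma\ge2^{-2L\beta}/(2L)$.
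\end{proposition}

\subsection{Computing the normalising constant}

\begin{theorem}\label{th:exact}
Fix an integer $k$. For a live ergodic mixed \PT-net with at most $k$ open layers, $Z$ is rational. Once the $\mu_p$ are given, it can be computed in time polynomial in $|P|$, $|T|$, $\W$, $\|m_0\|$ and the bit size of the $\mu_p$.
\end{theorem}

When two consecutive layers are closed, the lower one holds at most $L\|m_0\|$ tokens. Cutting the net at all such points writes $Z$ as a product of finite matrices. Their entries are possibly infinite sums subject to $O(k)$ equations, and the next lemma evaluates them. It rests on the classical triangulation argument for rational cones~\cite[Chapter~4]{Sta}.

\begin{lemma}\label{le:rows}
Fix $r$. Let $A\in\Z^{r\times\nu}$ and $b\in\Z^r$ have entries of absolute value at most $H$. Let $\mu$ be a positive rational vector with $\mu^g<1$ for every non-zero $g\in\N^\nu$ such that $Ag=0$. Then $\sum_{x\in\N^\nu,\,Ax=b}\mu^x$ is rational, and can be computed in time polynomial in $\nu$, $H$ and the bit size of $\mu$.
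\end{lemma}

\subsection{Approximating the normalising constant}\label{se:approx}

With a binary marking, $Z$ can be doubly exponential. We therefore return its logarithm, which amounts to giving $Z$ in floating-point form.

\begin{theorem}\label{th:approx}
There is a deterministic algorithm which, given a live ergodic mixed \PT-net and $0<\varepsilon<1$, returns a rational $z$ with $|z-\ln Z|\le\varepsilon$. Its running time is polynomial in
\[
|P|,\quad |T|,\quad \W,\quad \log(2+\|m_0\|),\quad \log(1/\gamma),\quad 1/\varepsilon,
\]
and the bit size of $\lambda$ and $\rho$. If the number of layers is fixed, then $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$.
\end{theorem}

The logarithm of the probability of a reachable marking $m$ is $w\cdot m-\ln Z$. Together with Proposition~\ref{pr:margin}, this gives:

\begin{corollary}\label{co:fptas}
Under the hypotheses of Theorem~\ref{th:bhj}, both $Z$ and the steady-state probability of a given marking have deterministic fully polynomial approximation schemes, with unary edge weights and binary markings.
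\end{corollary}

The proof of Theorem~\ref{th:approx} has four steps. The first closes the net by putting exponentially many tokens in the external places, which binary markings can afford.

\begin{lemma}\label{le:trunc}
Let $S^\Omega$ be the set of markings of $\cnet$ that satisfy all the $\Live_i$ and on which the $I_i$ take the same values as on $m_0+\Omega\mathbf e$. One can compute $\Omega$ such that $(1-\varepsilon)Z\le\sum_{m\in S^\Omega}\mu^m\le Z$. The time needed is polynomial in the parameters of Theorem~\ref{th:approx}, with $\log(1/\varepsilon)$ in place of $1/\varepsilon$.
\end{lemma}

For the other three steps we work in $\cnet$. We now write $C_i$ for $I_i(m_0+\Omega\mathbf e)$, and let $w$ be an arbitrary rational vector. Since $S^\Omega$ is non-empty, $C_i\ge\POT_{i+1}$ for $i<N$. Put $P_{\le k}=P_1\cup\dots\cup P_k$ and
\[
X_k(n)=\{x\in\R_{\ge0}^{P_{\le k}}\mid x(P_k)=n,\ I_i(x)=C_i\text{ for }i<k\}.
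\]
For $n\in\N$, let $S_k(n)$ be the set of integer points of $X_k(n)$ that satisfy $\Live_i$ for all $i<k$, and let
\[
F_k(n)=\sum_{m\in S_k(n)}e^{w\cdot m}.
\]
This finite sum is positive, because all tokens may be put on places with $c_p=0$. We want $F_N(C_N)$. The second step describes the heaviest real point of $X_k(n)$ as $n$ varies.

\begin{lemma}\label{le:lp}
One can compute in polynomial time a subdivision of $[0,\infty)$ into at most $2|P_{\le k}|$ closed intervals $J$, called \emph{regimes}, and affine maps $x_J$, such that $x_J(n)$ maximises $w\cdot x$ over $X_k(n)$ for all $n\in J$. Each regime comes with an index $j\le k$ and a set $B\subseteq P_j\cup\dots\cup P_k$ such that:
\begin{enumerate}
\item the slope $g_J$ of $x_J$ vanishes outside $B$;
\item for $j<i\le k$, we have $B\cap P_i=\{p_i\}$ with $c_{p_i}\ge1$, and $x_J$ vanishes on $P_i\setminus B$;
\item either (a) $B\cap P_j=\{p\}$ with $c_p=0$, or (b) $B\cap P_j=\{p,p'\}$ with $1\le c_p<c_{p'}$, and $x_J$ vanishes on $P_j\setminus B$.
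\end{enumerate}
\end{lemma}

The \emph{period} $d_J\le L$ of the regime is $1$ in case (a), and $c_{p'}-c_p$ in case (b).

The third step is the heart of the proof. The approximation schemes of~\cite{GKMSVV,Hal} compress their tables by monotonicity. Our functions $F_k$ can oscillate by huge factors, for divisibility reasons. We show that they vary slowly once we restrict them to a regime and a residue class, and divide by a known exponential.

\begin{proposition}\label{pr:slow}
Let $0<\delta\le1$, $\eta=\delta L^{-14}$ and $\Delta\ge L^9/\eta$. Let $n,n'$ be integers of a regime $J$, both at distance at least $\Delta$ from its endpoints. If $n\equiv n'\pmod{d_J}$ and $|n-n'|\le\eta\Delta/2$, then
\[
\bigl|\ln F_k(n')-\ln F_k(n)-(n'-n)\,w\cdot g_J\bigr|\le\delta .
\]
\end{proposition}

The idea is that translation by $(n'-n)g_J$ sends a marking of $S_k(n)$ into $S_k(n')$, unless it has few tokens on some place of $B$. For a convex body, one shows that little mass lies near the boundary by contracting the body towards one of its points. We construct a discrete version of this contraction, towards $x_J(n)$. It is randomised, but it is only used in the analysis.

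By Proposition~\ref{pr:slow}, polynomially many values of $F_k$ determine all the relevant ones up to a small error. The last step computes these values, layer by layer. It uses the standard digit-by-digit treatment of linear equations~\cite{BC}; see~\cite{DDHSW} for a recent use of binary expansions in counting.

\begin{lemma}\label{le:digits}
Let $A\in\Z^{r\times\nu}$ have entries of absolute value at most $L$, and let $b\in\Z^r$, $w\in\mathbb Q^\nu$ and $\beta\in\N$. Consider the sum of $e^{w\cdot x}$ over the integer vectors $x\in[0,2^\beta)^\nu$ with $Ax=b$. One can decide whether it is empty, and otherwise compute its logarithm within $\delta$. The time needed is $(\nu L)^{O(r)}$ times a polynomial in $\beta$, $\log(1/\delta)$ and the bit size of $b$ and $w$.
\end{lemma}

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}\leavevmode
\begin{enumerate}
\item For live closed \PT-nets with unary weights, binary markings and all $\lambda(t)$ and $\mu_p$ equal to $1$, computing $Z=|\Reach(m_0)|$ is \#P-hard under polynomial-time Turing reductions.
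\item For every $r\ge2$ there is a live ergodic mixed \PT-net with $O(r)$ places, $\W=1$, $m_0=0$, and rates and parameters of $O(r\log r)$ bits, such that $Z$ is a rational number whose reduced denominator has $\Omega(2^r)$ bits.
\item For live closed \PT-nets with two layers, whose weights, marking and rates are given in binary, computing $\ln Z$ within additive error $1$ is NP-hard.
\end{enumerate}
\end{theorem}

In the first item, $Z$ is an integer with polynomially many bits. Unless $\mathrm{FP}=\#\mathrm P$, the dependence on $1/\varepsilon$ in Theorem~\ref{th:approx} therefore cannot be made polylogarithmic for unbounded $N$. The second item shows that the running time in Theorem~\ref{th:exact} cannot be polynomial in $k$. The third shows that $\W$ cannot be replaced by $\log\W$ in Theorem~\ref{th:approx}, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}

For live ergodic \PT-nets with unary weights, the exact algorithm of~\cite{BHJ} extends to any fixed number of open layers. Approximation allows binary markings and any number of open layers, at a cost polynomial in $\log(1/\gamma)$. We have not tried to optimise the polynomials, whose degrees are large. For general mixed nets, we have neither bounded $\log(1/\gamma)$ in terms of the input size nor shown that ergodicity is decidable in polynomial time. Both questions lead to comparing products of rationals with exponentially large exponents.

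\appendix

\section{Proofs of Section~\ref{se:qual}}

\begin{proof}[Proof of Proposition~\ref{pr:reach}]
A run of $\cnet$ projects to a run of $\net$. Conversely, a finite run of $\net$ from $m_0$ to $m$ lifts, for all large $\Omega$, to a run of $\cnet$ from $m_0+\Omega\mathbf e$. Since the $I_i$ are preserved, the lifted run ends in $\hat m+\Omega\mathbf e$. In both nets firings can be undone, so liveness means that every transition occurs in some run. The first assertion follows.

It also follows that $m$ is reachable in $\net$ if and only if, for all large $\Omega$, the marking $\hat m+\Omega\mathbf e$ is reachable from $m_0+\Omega\mathbf e$ in $\cnet$. We apply Theorem~\ref{th:closed}. The equations of the open layers hold by definition of $\hat m$. Once every external place holds at least $L$ tokens, the condition $\Live_i$ of $\cnet$ is true for open $i$, and coincides with that of $\net$ for closed $i$.
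\end{proof}

\section{Proofs of Section~\ref{se:quant}}

\subsection{Ergodicity analysis}

\begin{proof}[Proof of Proposition~\ref{pr:margin}]
Suppose that $\gamma\le0$. The minimum is attained at a vertex of a rational polytope, so some non-zero integer vector $y\in\mathcal K$ has $w\cdot y\ge0$. Adding tokens preserves the conditions $\Live_i$. Hence all markings $m_0+jy$ with $j\in\N$ are reachable, and $Z=\infty$.

Suppose that $\gamma>0$. The reachable markings lie in the polyhedron of the $m\in\R_{\ge0}^P$ with $I_i(\hat m)=C_i$ for all $i$. Its recession cone is $\mathcal K$. Cramer's rule gives a bound $G$ on the norms of its vertices, which has polynomially many bits and is computable in polynomial time. Every reachable $m$ is thus $m^\circ+y$ with $\|m^\circ\|\le G$ and $y\in\mathcal K$. Therefore $w\cdot m\le G(\|w\|+1)-\gamma\|m\|$. Since $1-e^{-\gamma/2}\ge\gamma/4$, we get, for every $H\ge0$,
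\begin{equation}\label{eq:tail}
\sum_{m\in\Reach(m_0),\ \|m\|\ge H}\mu^m\le e^{G(\|w\|+1)-\gamma H/2}\,(4/\gamma)^L .
\end{equation}
In particular $Z$ is finite.

If $O=\emptyset$, then $\mathcal K=\{0\}$. If $O=\{N\}$, the equations $I_i=0$ with $i\le N-2$ only force some coordinates to vanish. After eliminating $e_N$, at most one further equation remains, and its coefficients have absolute value at most $L$. Each extreme ray of $\mathcal K$ thus has an integer generator $y$ with $\|y\|\le2L$. The rational $\mu^y<1$ has denominator at most $2^{2L\beta}$, so $-w\cdot y\ge1-\mu^y\ge2^{-2L\beta}$.
\end{proof}

\subsection{Computing the normalising constant}

\begin{proof}[Proof of Lemma~\ref{le:rows}]
Consider the series $\Sigma(t)=\sum_{Ax=b}\mu^xt^{\|x\|}$ and the pointed cone $\{(x,s)\ge0\mid Ax=sb\}$. An extreme ray of this cone is determined by its support, which has at most $r+1$ elements. By Cramer's rule, its primitive integer generator has norm at most $H'=(r+1)!\,H^r$, where we assume $H\ge1$. These generators can be listed in polynomial time. Let $D(t)$ be the product of the factors $1-\mu^gt^{\|g\|}$ over the generators of the form $(g,0)$.

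For the analysis, triangulate the cone using its extreme rays. It becomes a disjoint union of relative interiors of simplicial cones. Every integer point of such an interior is uniquely the sum of an integer point of the parallelepiped $\sum_g(0,1]\,g$ and of an $\N$-combination of the generators $g$ of that cone. For a point with $s=1$, this combination uses at most one generator with $s>0$, and uses it at most once. So $\Sigma(t)$ is a finite sum of terms
\[
\mu^ut^{\|u\|}\Big/\prod_g\bigl(1-\mu^gt^{\|g\|}\bigr),\qquad \|u\|\le(\nu+2)H',
\]
whose denominators are subproducts of $D(t)$. Hence $\Sigma(t)D(t)$ is a polynomial of degree at most $d=\deg D+(\nu+2)H'$, and $d$ is polynomially bounded. As every $\mu^g$ is below $1$, the series converges at $t=1$ and $D(1)\ne0$.

We compute the coefficients of $\Sigma(t)$ up to degree $d$ by adding the variables one at a time, recording the partial values of $Ax$ and of $\|x\|\le d$. There are polynomially many states, and the numbers involved have polynomial size. Multiplying by $D(t)$ and truncating gives the polynomial $\Sigma D$. We return $(\Sigma D)(1)/D(1)$.
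\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Call $0$ and $N$ \emph{cuts}, as well as every $i$ such that layers $i$ and $i+1$ are both closed. For a reachable $m$, put $n_i=\hat m(P_i)$ and $n_0=0$. Then $n_N=C_N$. At every other cut $i>0$, the equation $I_i=C_i$ gives $0\le n_i\le C_i\le L\|m_0\|$.

Let $i<j$ be consecutive cuts. The segment formed by layers $i+1,\dots,j$ contains no two consecutive closed layers, so it has at most $2k+1$ layers. We attach to it the equation $\hat m(P_j)=n_j$ and, for $\max(i,1)\le l<j$, the equation $I_l=C_l$, together with $\Live_l$ if layer $l$ is closed. These constraints involve only $n_i$, $n_j$ and the places of the segment. Let $M_{ij}(n_i,n_j)$ be the total weight of their solutions, where real places range over $\N$ and external places over $\Z$. By Proposition~\ref{pr:reach}, $Z$ is the product of the matrices $M_{ij}$, the first of which has one row and the last one column.

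To compute an entry, fix the leaders of the layers of the segment, in at most $(L+1)^{2k+1}$ ways. Turn each inequality $\Live_l$ into an equation by adding a slack variable of weight $1$. Eliminate each external variable by the equation of its layer. This leaves $O(k)$ equations, whose coefficients and right-hand sides are bounded by $L^{O(k)}(1+\|m_0\|)$.

Let $g\ne0$ be a non-negative solution of the homogeneous system. The slack variables are determined by the real places, so $g$ is non-zero on these places. Its restriction to them, extended by zero, lies in $\mathcal K$. Thus $\mu^g<1$ by Proposition~\ref{pr:margin}, and Lemma~\ref{le:rows} applies. We obtain polynomially many rational entries of polynomial size, and multiply the matrices in polynomial time.
\end{proof}

\subsection{Approximating the normalising constant}

\subsubsection*{Closing the net}

\begin{proof}[Proof of Lemma~\ref{le:trunc}]
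Each $w_p$ is an integer combination of the numbers $\ln\rho_q$, with coefficients of polynomially many bits. So $w$ can be approximated in time polynomial in the input size and the number of required digits. An error of at most $\xi$ in each $w_p$ changes $\gamma$ by at most $\xi$. We solve the linear program defining $\gamma$ for $\xi=1/2,1/4,\dots$, until the computed value is at least $2\xi$. This determines $\gamma$ within a constant factor.

We have $Z\ge e^{-\|w\|\,\|m_0\|}$. Using~\eqref{eq:tail}, we can thus compute an integer $H$ with polynomially many bits such that the reachable markings of norm at least $H$ weigh at most $\varepsilon Z$. Put $\Omega=L+2L^N(\|m_0\|+H)$.

Every element of $S^\Omega$ has the form $\hat m+\Omega\mathbf e$ and has weight $\mu^m$. Its restriction $m$ is reachable, by Proposition~\ref{pr:reach}, because thresholds in $\net$ are no larger than in $\cnet$. Conversely, let $m$ be reachable with $\|m\|\le H$. By~\eqref{eq:ext}, $\hat m+\Omega\mathbf e$ has at least $L$ tokens in each external place. It therefore belongs to $S^\Omega$.
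\end{proof}

Until the end of the proof of Theorem~\ref{th:approx}, we use the notations introduced after Lemma~\ref{le:trunc}.

\subsubsection*{Regimes}

\begin{proof}[Proof of Lemma~\ref{le:lp}]
We use induction on $k$. Take the upper concave envelope of the points $(c_p,w_p)$ for $p\in P_k$. Let its vertices be given by places $q_0,\dots,q_r$, with abscissae $0=c_0<\dots<c_r$, and let $\sigma_1>\dots>\sigma_r$ be the slopes of its edges. Write $C=C_{k-1}$.

If $r=0$, which covers $k=1$, a single regime suffices. We put $n$ on $q_0$ and, if $k>1$, complete with a maximiser in $X_{k-1}(C)$. We take $B=\{q_0\}$.

Otherwise, for $s\in[0,C]$, let $\varphi(s)$ be the maximum of $w\cdot x$ over $X_{k-1}(C-s)$. This function is concave and piecewise affine, and it is known by induction. Let $s_l$ be a breakpoint or an endpoint maximising $\varphi(s)+\sigma_ls$, and put $s_{r+1}=0$. Since the slopes decrease strictly, $s_1\ge\dots\ge s_r\ge s_{r+1}$. Let $\alpha_l+\sigma_lc$ be the line carrying the $l$-th edge. Every $x\in X_k(n)$ with $\sum_{p\in P_k}c_px(p)=s$ satisfies
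\begin{equation}\label{eq:dual}
w\cdot x\le\alpha_ln+\sigma_ls+\varphi(s).
\end{equation}
For $1\le l\le r$ we consider two ranges of $n$. Together these ranges cover $[0,\infty)$, and their interiors are disjoint.

\emph{The range $c_{l-1}n\le s_l\le c_ln$.} Split $n$ between $q_{l-1}$ and $q_l$ so that $s=s_l$, and complete with a fixed maximiser in $X_{k-1}(C-s_l)$. This attains the largest possible value of the right side of~\eqref{eq:dual}. If $l=1$, only the coordinate of $q_0$ varies with $n$, and we are in case (a) with $B=\{q_0\}$. If $l\ge2$, we are in case (b) with $B=\{q_{l-1},q_l\}$.

\emph{The range $s_{l+1}\le c_ln\le s_l$.} Put $n$ on $q_l$, and complete with the maximiser in $X_{k-1}(C-c_ln)$ given by induction. No point with $s\le c_ln$ is better, since the bound~\eqref{eq:dual} is non-decreasing on $[0,s_l]$ and is attained at $s=c_ln$. Points with $s>c_ln$ exist only if $l<r$. For them we use the bound of index $l+1$, which is non-increasing on $[s_{l+1},C]$. We subdivide this range according to the regime containing $C-c_ln$, and add $p_k=q_l$ to the set $B$ of that regime.

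The intervals $[s_{l+1},s_l]$ have disjoint interiors, so each old breakpoint causes at most one subdivision. Thus the number of regimes grows by at most $2r$. Each level only adds divisions by integers at most $L$, and all denominators of breakpoints and coefficients divide $(L!)^{k+1}$. All numbers therefore have polynomial size.
\end{proof}

\subsubsection*{A discrete contraction}

We use random maps $m\mapsto m'$ that may fail. The \emph{congestion} of such a map is $\sup_{m'}\sum_m\Pr[m\mapsto m']$.

Let $Q=Q_1\cup\dots\cup Q_h$, where $Q_i=P_i$ for $i<h$ and $Q_h\subseteq P_h$. Vectors indexed by $Q$ are extended by zero. Fix $x\in\R_{\ge0}^Q$ with $I_i(x)=C_i$ for all $i<h$. Let $\mathcal M$ be the set of the $m\in\N^Q$ that satisfy the same equations, and put $\dev(m)=m(Q_h)-x(Q_h)$.

\begin{lemma}\label{le:transport}
Let $d_0\le L$ be a positive integer and let $0<\tau\le L^{-8}$. There is a random map $m\mapsto m'$ on $\mathcal M$, with congestion at most $5L^2$, which fails on each $m$ with probability at most $1/2$ and otherwise satisfies:
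\begin{enumerate}
\item $m'(q)\ge\min(m(q),L)$ for all $q$, and $m'(q)\le m(q)$ whenever $x(q)=0$;
\item $\dev(m)-\dev(m')\in d_0\Z$ and $|\dev(m')-(1-\tau)\dev(m)|\le L^7$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\dev(m)|<L^7$, we take $m'=m$. Otherwise define
\[
v(q)=(-1)^{h-i}\operatorname{sign}(\dev(m))\,\bigl(m(q)-x(q)\bigr)\quad(q\in Q_i),\qquad E_i=v(Q_i).
\]
Then $E_h\ge L^7$, and the equations of $\mathcal M$ read $E_{i-1}=\sum_{q\in Q_i}c_qv(q)$. A \emph{sink} of layer $i$ is
\begin{itemize}
\item a place $q\in Q_i$ with $c_q=0$ and $v(q)\ge L^{-5}E_i$, or
\item a pair $q,q'\in Q_i$ with $c_q<c_{q'}$, $v(q)\ge L^{-5}E_i$ and $-v(q')\ge L^{-5}E_i$.
\end{itemize}
We shall decrease $E_h$, and propagate this change downwards until a sink absorbs it.

\smallskip\emph{Step 1: layers without a sink.}
Suppose that $E_i\ge L^7/2$ and that layer $i$ has no sink. Then $i\ge2$, since in layer $1$ a place maximising $v$ is a sink. Let $d\le L^2$ be a positive integer. Form an urn with $u(q)=\lfloor(v(q)-L)/d\rfloor$ balls of colour $q$ for each $q\in Q_i$ with $v(q)\ge L$, and put $u(q)=0$ for the other places. Let $U=u(Q_i)$, $\omega_q=u(q)/U$ and $\bar c=\sum_q\omega_qc_q$. We claim that
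\begin{equation}\label{eq:growth}
dU\ge E_i/2\qquad\text{and}\qquad E_{i-1}\ge(1-4L^{-2})\max(1,\bar c)\,E_i .
\end{equation}

Write $v=v^+-v^-$ and $A=v^+(Q_i)$. Then $A\ge E_i$ and $A\ge v^-(Q_i)$. We have $0\le v^+(q)-d\,u(q)\le2L^2$, so $dU\ge A-2L^3\ge A/2$. This proves the first inequality, and gives $\omega_q\le2v^+(q)/A$. As there is no sink of the first kind, the colours with $c_q=0$ have total frequency at most $2L^{-4}$. Hence $\bar c\ge1-2L^{-4}$. Next, since $\sum_q(c_q-\bar c)u(q)=0$,
\[
E_{i-1}-\bar cE_i=\sum_q(c_q-\bar c)\bigl(v^+(q)-d\,u(q)\bigr)-\sum_{q,q'}\omega_q\,(c_{q'}-c_q)\,v^-(q').
\]
The first sum is at least $-2L^4\ge-L^{-2}E_i$. In a positive term of the second sum we have $c_q<c_{q'}$, so one of $v^+(q)$ and $v^-(q')$ is below $L^{-5}E_i$, and the other is at most $A$. Such a term is at most $2L\,v^+(q)v^-(q')/A\le2L^{-4}E_i$. Therefore $E_{i-1}\ge(\bar c-3L^{-2})E_i$, which yields~\eqref{eq:growth}.

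Note that $(1-4L^{-2})^L\ge1/2$. Going down from layer $h$ and applying~\eqref{eq:growth} with $d=1$, we thus reach a first layer $l$ that has a sink, and $E_i\ge L^7/2$ for $l\le i\le h$. Choose a sink of layer $l$ by a fixed rule. From now on let $d=d_0$ if it is a place, and $d=d_0(c_{q'}-c_q)$ if it is a pair.

\smallskip\emph{Step 2: the map.}
Put $a_h=d\lfloor\tau E_h/d\rfloor$. For $i=h,h-1,\dots,l$, do the following.
\begin{itemize}
\item If $a_i>E_i/(2L^6)$, fail.
\item If $i>l$, draw $a_i/d$ balls uniformly without replacement from the urn of layer $i$. Let $s(q)$ be $d$ times the number of drawn balls of colour $q$, and put $a_{i-1}=\sum_{q\in Q_i}c_qs(q)$. This is again a multiple of $d$.
\item If $i=l$ and the sink is a place $q$, put $s(q)=a_l$. If it is a pair, put $s(q)=a_lc_{q'}/(c_{q'}-c_q)$ and $s(q')=-a_lc_q/(c_{q'}-c_q)$.
\end{itemize}
Let $s$ vanish elsewhere, and let $m'$ be the vector that corresponds to $v'=v-s$.

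The vector $s$ is integral. We have $s(Q_i)=a_i$ for $i\ge l$, and $\sum_{q\in Q_l}c_qs(q)=0$. So $m'$ satisfies the equations of $\mathcal M$. Moreover, if $s(q)\ne0$, then $s(q)$ has the sign of $v(q)$ and $|s(q)|\le|v(q)|-L$. For an urn this holds by construction. For the sink it follows from $|s(q)|\le La_l\le L^{-5}E_l/2$ and $L^{-5}E_l/2\ge L$. A modified coordinate therefore moves towards $x(q)\ge0$, and stays at distance at least $L$ from it. This gives $m'\in\mathcal M$ and property~1. Property~2 follows from the choice of $a_h$.

\smallskip\emph{Step 3: the probability of failure.}
Given $a_i$, the expectation of $a_{i-1}$ is $\bar c\,a_i$. Set to zero the $a_i$ that a failure leaves undefined. By~\eqref{eq:growth}, the expectation of $a_i/E_i$ is at most $\tau(1-4L^{-2})^{-L}\le2\tau$. By Markov's inequality, the map fails with probability at most $L\cdot2\tau\cdot2L^6\le1/2$.

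\smallskip\emph{Step 4: the congestion.}
Fix $m'$. The case $|\dev(m)|<L^7$ contributes at most $1$. In the other case, $\dev(m)$ and $\dev(m')$ have the same sign, so $v'$ is determined by $m'$. There are at most $L^2$ possible sinks, and the sink determines $l$ and $d$. Since $E_h=v'(Q_h)+a_h$, we have
\[
\tau v'(Q_h)-d<(1-\tau)a_h\le\tau v'(Q_h).
\]
This leaves at most two multiples $a_h$ of $d$. Fix the sink and $a_h$.

We now sum over the possible vectors $m$, one layer at a time from the top. Let $i>l$, and suppose that $a_i=ad$ is known. The set of colours $\{q\in Q_i\mid v(q)\ge L\}$ is the same for $v$ and $v'$. Let $\nu$ be its size. The vector $v'$ also determines the final urn $u'$, and hence $U=u'(Q_i)+a$. Layer $i$ of $m$, and with it $a_{i-1}$, is then determined by the initial urn $u$. The probabilities of going from $u$ to $u'$ add up to at most
\[
\sum_{u\ge u',\ u(Q_i)=U}\frac{\prod_q\binom{u(q)}{u'(q)}}{\binom Ua}
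=\frac{\binom{U+\nu-1}{a}}{\binom Ua}
=\prod_{t=1}^{\nu-1}\frac{U+t}{U-a+t}\le(1-a/U)^{-\nu}.
\]
The first equality extracts the coefficient of $X^a$ in $\prod_q(1-X)^{-u'(q)-1}$. If any successful run has these values of $a$ and $U$, then $a/U\le2a_i/E_i\le L^{-6}$. Finally, in layer $l$ and below, $m$ is determined by $m'$, the sink and $a_l$. The total over all layers is thus at most $(1-L^{-6})^{-L}\le2$. The congestion is at most $1+4L^2\le5L^2$.
\end{proof}

\subsubsection*{Slow variation}

We need two observations.
\begin{itemize}
\item[(L)] Let $m\in S_k(n)$, and let $m'$ be an integer point of $X_k(n')$ with $m'(p)\ge\min(m(p),L)$ for all $p$. Then $m'\in S_k(n')$. Indeed, the support of $m'$ contains that of $m$, so $m'(P_i)\ge\min(m(P_i),L)\ge\thr_{i+1}(m)\ge\thr_{i+1}(m')$.
\item[(W)] Let $x$ maximise $w\cdot x$ over $X_k(n)$. Let $m,m'\in X_k(n)$ satisfy $m'(p)\le m(p)$ whenever $x(p)=0$. Then $w\cdot m'\ge w\cdot m$. Indeed, $x+\xi(m-m')\in X_k(n)$ for small $\xi>0$.
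\end{itemize}

\begin{proof}[Proof of Proposition~\ref{pr:slow}]
Let $j$ and $B$ be given by Lemma~\ref{le:lp}, and write $g=g_J$. In case (a), put $h=j$ and $Q=P_{\le j}\setminus B$. In case (b), put $h=j-1$ and $Q=P_{\le j-1}$. Let $Y=P_{\le k}\setminus(B\cup Q)$. Then $x_J$ vanishes on $Y$, and the equations $I_i=C_i$ with $i<h$ involve only places of $Q$.

\smallskip\emph{Step 1: solving for $B$.}
The other equations of $X_k(n)$ express each coordinate $y(p)$, $p\in B$, of a solution $y$ as an affine function of $n$, of $y(Q_h)$ and of the $y(q)$ with $q\in Y$. Indeed, write $n_i=y(P_i)$, so that $n_k=n$. For $j<i\le k$,
\[
y(p_i)=n_i-y(Y\cap P_i),\qquad
n_{i-1}=C_{i-1}-c_{p_i}n_i-\sum_{q\in Y\cap P_i}(c_q-c_{p_i})\,y(q).
\]
In case (a) we have $y(p)=n_j-y(Q_h)$. In case (b) we have
\[
(c_{p'}-c_p)\,y(p)=c_{p'}n_j+y(Q_h)-C_{j-1}+\sum_{q\in Y\cap P_j}(c_q-c_{p'})\,y(q),
\]
and the same formula with $p$ and $p'$ exchanged.

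The coefficient of $n$ in $n_i$ is $\pm\prod_{l>i}c_{p_l}$. As all $c_{p_l}\ge1$, the coefficients of the other variables are at most $L$ times as large in absolute value. The formulas above, with $c_p,c_{p'}\ge1$ in case (b), now give the following for every $p\in B$:
\begin{itemize}
\item[($*$)] the coefficients of the variables in $y(p)$ lie in $d_J^{-1}\Z$; the coefficient of $n$ is $g(p)$, and $|g(p)|\ge1/L$; the other coefficients have absolute value at most $L|g(p)|$.
\end{itemize}

\smallskip\emph{Step 2: little weight lies near the boundary.}
Let $x=x_J(n)$. Since $x_J(n\pm\Delta)\ge0$, we have $x(p)\ge\Delta|g(p)|>0$ for $p\in B$. Put $\chi(m)=\min_{p\in B}m(p)/x(p)$, and call $m\in S_k(n)$ \emph{bad} if $\chi(m)<\eta$. We show that the total weight $F^{\mathrm{bad}}$ of the bad markings is at most $L^{13}\eta F_k(n)$.

Let $\tau\le L^{-8}$ be a positive multiple of $3\eta$. We send a bad marking $m$ to a random vector $m'$, making the following choices independently.
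\begin{itemize}
\item On $Q$, apply Lemma~\ref{le:transport} to the restriction of $x$, with $d_0=d_J$.
\item For $q\in Y$, keep $m(q)$ if $m(q)<L$. Otherwise write $m(q)=L+r+d_Ju$ with integers $u\ge0$ and $0\le r<d_J$. Replace $u$ by $u'=\lfloor(1-\tau)u+\xi\rfloor$, where $\xi$ is uniform in $[0,1)$.
\item On $B$, use the formulas of Step~1, with the same $n$.
\end{itemize}

For $q\in Y$ we have $\min(m(q),L)\le m'(q)\le m(q)$ and $|m'(q)-(1-\tau)m(q)|\le3L$. The probability of sending $u$ to $u'$ is $\max(0,1-|(1-\tau)u-u'|)$. For fixed $u'$, at most three consecutive values of $u$ contribute, and by the triangle inequality these probabilities add up to at most $1+2\tau$. A marking of $S_k(n)$ is determined by its restriction to $Q\cup Y$. So the whole map has congestion at most $5L^2(1+2\tau)^L\le10L^2$.

The variables of Step~1 change by multiples of $d_J$, so $m'$ is integral by~($*$). Compare $m'$ with the point $(1-\tau)m+\tau x$ of $X_k(n)$. There are at most $L$ variables besides $n$, and each differs by at most $L^7$ between these two points. By~($*$), for $p\in B$,
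\[
|m'(p)-(1-\tau)m(p)-\tau x(p)|\le L^9|g(p)|\le\eta\,x(p).
\]
Consequently $\chi(m')\in[\tau-\eta,\tau+2\eta)$. In particular $m'(p)\ge2\eta x(p)\ge L$ for $p\in B$. Hence $m'\in S_k(n)$ by (L), and $w\cdot m'\ge w\cdot m$ by (W). The bounds on failure and congestion now give
\[
\tfrac12F^{\mathrm{bad}}
\le\sum_{m\text{ bad}}\ \sum_{m'}\Pr[m\mapsto m']\,e^{w\cdot m'}
\le10L^2\sum_{\substack{m'\in S_k(n)\\ \chi(m')\in[\tau-\eta,\tau+2\eta)}}e^{w\cdot m'} .
\]
There are at least $L^{-8}/(6\eta)$ admissible values of $\tau$, and their intervals are disjoint. Summing over them yields $F^{\mathrm{bad}}\le120L^{10}\eta F_k(n)\le L^{13}\eta F_k(n)$.

\smallskip\emph{Step 3: translation.}
Let $m\in S_k(n)$ be a marking that is not bad. The vector $m+(n'-n)g$ is integral by~($*$). It agrees with $m$ outside $B$, and its coordinate at $p\in B$ is at least $\eta\Delta|g(p)|/2\ge L$. By (L) it belongs to $S_k(n')$. Therefore
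\[
F_k(n')\ge(1-\delta/L)\,e^{(n'-n)\,w\cdot g}\,F_k(n).
\]
The hypotheses are symmetric in $n$ and $n'$, and $-\ln(1-\delta/L)\le\delta$. This proves the proposition.
\end{proof}

\subsubsection*{The algorithm}

\begin{proof}[Proof of Lemma~\ref{le:digits}]
Read the binary digits of $x$ in $\beta$ rounds, least significant first, and one variable at a time within a round. After $s$ rounds we have read $x^{(s)}=x\bmod2^s$. We reject unless $(b-Ax^{(s)})/2^s$ is integral, and we store this vector. We accept if it is zero after round $\beta$. Its coordinates are within $\nu L$ of those of $b/2^s$, and they stay within $2\nu L$ during the next round.

The required sum is therefore a sum over the paths of a layered acyclic graph of depth $O(\nu\beta)$ and width at most $(4\nu L+1)^r$. Each edge has weight $1$ or $e^{2^sw_i}$. We discard unreachable vertices, and compute the logarithms of the partial sums level by level. The function $(z_i)\mapsto\ln\sum_ie^{z_i}$ is $1$-Lipschitz for the maximum norm, and it can be evaluated to any precision in polynomial time after subtracting $\max_iz_i$. The errors made at successive levels thus only add up. It suffices to keep each of them below $\delta$ divided by the depth.
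\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Apply Lemma~\ref{le:trunc} with $\varepsilon/4$. This changes $\ln Z$ by at most $\varepsilon/2$. Let $M=1+\max_iC_i$, which has polynomially many bits. A marking of $S^\Omega$ has at most $NM$ tokens. Replacing each $w_p$ by a rational within $\varepsilon/(4NM)$ thus costs at most $\varepsilon/4$. It remains to compute $\ln F_N(C_N)$ within $\varepsilon/4$. Put $\delta=\varepsilon/(8N)$ and $\eta=\delta L^{-14}$.

For each $k$ we partition $\{0,\dots,M\}$ into arithmetic progressions, regime by regime. The integers at distance less than $L^9/\eta$ from an endpoint form singletons. The others are grouped by their nearest endpoint and by the range $[\Delta,2\Delta)$ that contains their distance to it, where $\Delta=2^sL^9/\eta$ and $s\in\N$. Each group is cut into $O(1/\eta)$ intervals of length at most $\eta\Delta/2$, and each interval into its residue classes modulo $d_J$. This gives $O\bigl((L^{10}+L^2\log M)/\eta\bigr)$ progressions, each with step at most $L$.

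We construct functions $f_k$ such that $\ln f_k$ is a rational affine function on each progression, and
\begin{equation}\label{eq:inv}
|\ln f_k(n)-\ln F_k(n)|\le2k\delta\qquad(0\le n\le M).
\end{equation}
With the conventions $C_0=0$ and $F_0(0)=f_0(0)=1$, we have
\[
F_k(n)=\sum_{y}e^{w\cdot y}\,F_{k-1}(C_{k-1}-c\cdot y),
\]
where $y$ ranges over the vectors of $\N^{P_k}$ with $\|y\|=n$ and $C_{k-1}-c\cdot y\ge\thr_k(y)$. Let $G_k(n)$ be the same sum with $f_{k-1}$ in place of $F_{k-1}$. All terms are positive, so $|\ln G_k(n)-\ln F_k(n)|\le2(k-1)\delta$.

To evaluate $G_k(n)$, fix the leader of $y$ and the progression that contains $C_{k-1}-c\cdot y$. The leader determines the threshold. Remove from the progression the values below it, and write what is left, if anything, as $\{a+dt\mid0\le t\le\ell\}$. The corresponding part of $G_k(n)$ is the sum of the exponential of an affine function over the non-negative integer solutions of
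\[
y(P_k)=n,\qquad c\cdot y+dt=C_{k-1}-a,\qquad t+t'=\ell .
\]
These are three equations with coefficients at most $L$, and all variables are at most $M$. By Lemma~\ref{le:digits}, we obtain $\ln G_k(n)$ within $\delta$ in polynomial time.

We do this at the first element of each progression of level $k$, and extend the result along the progression with slope $w\cdot g_J$. This defines $\ln f_k$, and Proposition~\ref{pr:slow} gives~\eqref{eq:inv}. The stored logarithms have at most exponential magnitude and $O(\log(1/\delta))$ fractional digits, so their size is polynomial. We return $\ln f_N(C_N)$.

If $N$ is fixed, we use no tables. We fix the leaders of all layers, in at most $(L+1)^N$ ways, and add a slack variable for each $\Live_i$. Each case is a system of at most $2N$ equations, to which Lemma~\ref{le:digits} applies directly. The dependence on the precision is then polynomial in $\log(1/\varepsilon)$.
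\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}, item 1]
We reduce from counting perfect matchings, which is \#P-hard~\cite{Val}. As in the work of Dyer and Frieze~\cite{DF}, the count is recovered from a piecewise polynomial volume.

\smallskip\emph{The net.}
Let $a_1,\dots,a_r\ge2$ be given in unary and $K\ge1$ in binary. Put $a_S=\prod_{k\in S}a_k$, $A=a_1\cdots a_r$ and $D=2A+K$. The net has $2r$ layers, which are directed cycles with unit rates, so that we may take $\rho_p=\mu_p=1$. Layer $1$ has two places. Layer $2k$ has three places, with $c$-values $0,1,a_k$. For $1\le k<r$, layer $2k+1$ has two places, with $c$-values $0,1$. Choose in each layer a \emph{main} place with $c$-value $0$. The $c$-values are realised by taking for $\POT_i$ the largest of them in layer $i$, and putting $\POT_i-c_p$ copies of the main place of layer $i-1$ in the bag of $p\in P_i$.

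For $0<n\le2$, consider the non-negative real solutions of $I_1=K$, $I_{2r}=n$, and $I_i=D$ for $1<i<2r$. In the coordinates of the $3r$ non-main places they form a polytope $\Pi(n)\subseteq[0,D]^{3r}$, whose slack variables are the main places. Its volume is $\varphi_r(n)$, where $\psi_0(s)=\max(K-s,0)$ and
\[
\varphi_k(n)=\iint_{x,y\ge0,\ x+y\le n}\psi_{k-1}(x+a_ky)\,dx\,dy,\qquad
\psi_k(s)=\int_{s\le n\le D}\varphi_k(n)\,dn .
\]

Let $t\ge L$ be an integer with $tn\in\N$, and put $tK,tD,\dots,tD,tn$ tokens on the main places. By Theorem~\ref{th:closed} this marking is live. The reachable markings are integer points of $t\Pi(n)$, and they include those whose slacks are all at least $L$. Attach a unit cube to each reachable marking. The union of these cubes differs from $t\Pi(n)$ only at points where some defining inequality has slack of absolute value at most $2L^2$. Each inequality has a coefficient $\pm1$, so
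\[
|Z-t^{3r}\varphi_r(n)|=O\bigl(rL^2(tD+1)^{3r-1}\bigr).
\]
As $t$ is written in binary, an oracle for $Z$ gives polynomially many digits of $\varphi_r(n)$ for any rational $n$.

\smallskip\emph{The volume.}
If $\Psi''=\psi_{k-1}$, direct integration gives
\[
\varphi_k(n)=\frac{\Psi(0)}{a_k}-\frac{\Psi(n)}{a_k-1}+\frac{\Psi(a_kn)}{a_k(a_k-1)} .
\]
Moreover $\psi_k'=-\varphi_k$ on $[0,D]$. Write $[z]_d=\max(z,0)^d/d!$. By induction on $k$, on the interval $[0,2a_{k+1}\cdots a_r]$ the function $\varphi_k(n)$ is the sum of a polynomial of degree at most $3k$ and of
\[
\prod_{l\le k}\frac1{a_l-1}\ \sum_{S\subseteq\{1,\dots,k\}}\frac{(-1)^{k-|S|}}{\pi_{k,S}}\,[K-a_Sn]_{3k},
\qquad\text{where }\pi_{k,S}=\prod_{l\in S}a_l^{3(k-l)+1}.
\]
Put $h=1/(3rA)$. On $[1-h,1+3rh]$, every term with $a_S\ne K$ is a polynomial of degree at most $3r$. Every term with $a_S=K$ vanishes for $n\ge1$. A finite difference of order $3r+1$ therefore gives
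\[
\sum_{i=0}^{3r+1}(-1)^i\binom{3r+1}{i}\varphi_r\bigl(1+(i-1)h\bigr)
=\frac{[Kh]_{3r}}{A^{3r}\prod_l(a_l-1)}\,\Lambda,
\qquad
\Lambda=\sum_{S:\,a_S=K}(-1)^{r-|S|}\frac{A^{3r}}{\pi_{r,S}} .
\]
Each $A^{3r}/\pi_{r,S}$ is a product of powers of the $a_l$, so $\Lambda$ is an integer. Polynomially many digits of these values of $\varphi_r$ determine it.

\smallskip\emph{The reduction.}
Take a graph with $2\nu$ vertices and $r\ge1$ edges, and let $\ell$ be one of the first $r+1$ primes. Give each vertex $v$ its own prime larger than $\ell$, and multiply that prime by its inverse modulo $\ell$, chosen in $\{1,\dots,\ell-1\}$. The resulting integers $z_v$ are multiplicatively independent and congruent to $1$ modulo $\ell$. They can be chosen of polynomial magnitude. Put $K=\prod_vz_v$, and $a_k=z_vz_{v'}$ if the $k$-th edge is $\{v,v'\}$.

Then $a_S=K$ exactly when $S$ is a perfect matching. Hence $(-1)^{r-\nu}\Lambda$ is congruent modulo $\ell$ to the number of perfect matchings. This number is at most $2^r$, so the Chinese remainder theorem recovers it.
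\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, item 2]
Take the ladder of Examples~\ref{ex:ladder} and~\ref{ex:reach}, with $m_0=0$. Use the first $3r+3$ primes as the parameters of the places $u_k,x_k,y_k$. Their product $A$ has $O(r\log r)$ bits. Put $\mu_{q_k}=1/(2A)$ for $k<r$ and $\mu_{q_r}=1/M$, for an integer $M\in(3A,7A]$ chosen below. Call a rational \emph{integral} if no prime above $2A$ divides its denominator. Call it a \emph{unit} if it is non-zero and both it and its inverse are integral.

Let $G_k(n)$ be the total weight of the markings of layers $1,\dots,2k+1$ that satisfy the first $k$ equations of Example~\ref{ex:reach} and have $n$ tokens in layer $2k+1$. We claim that $G_k(n)=\sum_{\theta\in\Theta_k}\alpha_{k,\theta}\theta^n$, where $\Theta_k$ is a set of square-free products of the primes of these layers, all $\alpha_{k,\theta}$ are integral, and at least $2^k$ of them are units.

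For distinct integers $a,b,c\in[1,A]$, the coefficient of $1/(1-at)$ in the partial fraction expansion of $1/\bigl((1-at)(1-bt)(1-ct)\bigr)$ is $a^2/\bigl((a-b)(a-c)\bigr)$, which is a unit. This settles the case $k=0$. For $k\ge1$,
\[
\sum_nG_k(n)t^n=\sum_{\theta\in\Theta_{k-1}}
\frac{\alpha_{k-1,\theta}}{\bigl(1-\frac{\theta}{2A}\bigr)(1-\mu_{u_k}t)(1-\theta\mu_{x_k}t)(1-\theta\mu_{y_k}t)} .
\]
So $\Theta_k$ is the disjoint union of $\{\mu_{u_k}\}$, $\mu_{x_k}\Theta_{k-1}$ and $\mu_{y_k}\Theta_{k-1}$. The coefficient of $\mu_{u_k}$ is integral. Those of $\theta\mu_{x_k}$ and $\theta\mu_{y_k}$ are products of $\alpha_{k-1,\theta}$ with units. This proves the claim.

It follows that
\[
Z=\sum_nM^{-n}G_r(n)=\sum_{\theta\in\Theta_r}\alpha_{r,\theta}\,\frac M{M-\theta}<\infty .
\]
Suppose that $\alpha_{r,\theta}$ is a unit and that $\ell=M-\theta$ is a prime in $(3A,6A]$. Since $\ell<M<2\ell$, this prime divides neither $M$ nor any other $M-\theta'$. It therefore divides the reduced denominator of $Z$.

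By Chebyshev's estimates, $(3A,6A]$ contains $\Omega(A/\log A)$ primes. Averaging over the $4A$ possible values of $M$, we find one for which $\Omega(2^r/\log A)$ values of $\theta$ have the property above. The corresponding primes are distinct and exceed $A$. So the denominator has $\Omega(2^r)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, item 3]
Given positive integers $a_1,\dots,a_r,K$ in binary, it is NP-complete to decide whether $\sum_ia_iy_i=K$ has a solution in $\N^r$~\cite{Lue}. Put $a_0=0$, $a=\max_ia_i$ and $H=20(K+2)^r$.

Layer $1$ has places $q,q'$, with rate $1$ from $q$ to $q'$ and rate $H$ back. We take $\mu_q=1$ and $\mu_{q'}=1/H$. Layer $2$ is a cycle $p_0,\dots,p_r$ with unit rates, $\rho_{p_i}=1$, and bags $p_i+a_iq'+2(a-a_i)q$. Then $\POT_2=2a$, $c_{p_i}=a_i$ and $\mu_{p_i}=H^{a_i}$. The marking $m_0=(K+2a)q+(K+1)p_0$ is live.

Let $y$ be a distribution of $K+1$ tokens on layer $2$, and put $s(y)=\sum_ia_iy_i$. By Theorem~\ref{th:closed}, $y$ occurs in a reachable marking exactly when $s(y)\le K+\max\{a_i\mid y_i>0\}$. Summing over layer $1$, its contribution to $Z$ then lies between $H^{s(y)}$ and $2H^{s(y)}$.

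We always have $s(y)\le K+a$. Equality requires a token on a place with $a_i=a$, and the other $K$ tokens must then contribute exactly $K$. So equality is possible if and only if the instance is positive. In that case $Z\ge H^{K+a}$. Otherwise $Z\le2(K+2)^rH^{K+a-1}=H^{K+a}/10$. Since $\ln10>2$, an estimate of $\ln Z$ within $1$ separates the two cases.
\end{proof}

\end{document}
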